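\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tf}{\widetilde f}
\DeclareMathOperator{\td}{td}

\begin{document}

\title{Exact Identifiability Thresholds for Adaptive Cumulative Exposure Distributed Lag Non-Linear Models using a Single Exposure Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive cumulative exposure distributed lag non-linear models (ACE-DLNMs) are interpreted through their lag weights, so it matters whether the data can determine those weights. The existing identifiability argument varies the exposure curve and adapts its knots to the weights being compared. An actual study has one exposure series, fixed knots and finitely many days. We determine how many days identify the spline ACE-DLNM in that setting. Suppose that the weight function, the exposure-response function and the covariate terms have $d^w$, $d^f$ and $q$ coefficients, and that the exposure-response function has no affine piece. For almost every exposure series, $d^w+d^f+q-1$ days identify a typical weight function, and $2d^w+2d^f+q-4$ days identify all weight functions simultaneously. Neither number can be reduced by one, whatever the observation days, knots and covariates. In particular, the overlap of consecutive lag windows costs nothing. When affine pieces are allowed, twice the second number suffices, and the factor two cannot be improved in general.
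\end{abstract}

\section{Introduction}

The association between air pollution and health is often delayed and non-linear. The ACE-DLNM describes it by two curves: a lag weight $w$, which defines the adaptive cumulative exposure (ACE), and a function $f$ of the ACE, called the ACERF \citep{wilson}. \citet{pan25} developed a penalized spline version for count outcomes, and \citet{pan26} extended it to several pollutants under the same constraints on $w$.

Proposition 1 of \citet{pan25} asserts that, for some knot sequence of the exposure spline, scale and sign constraints make the model identifiable. Its proof differentiates the mean with respect to the coefficients of the exposure, and selects the knots after the two competing weights are given. It therefore concerns a mean that is known for a continuum of exposure curves, as do the classical results for single-index models \citep{lin}. It gives no sample size, and its conclusion fails for one finite record (Proposition \ref{p:limit} below).

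Two other lines of work come closer to the finite problem. The first counts experiments. For an analytic model with $D$ parameters, $D+1$ generic experiments identify a given parameter and $2D+1$ identify all parameters \citep{sontag96,sontag02}. There are semialgebraic versions \citep{dym,amir} and several recent developments \citep{gesmundo,alberti,sontag26}. In these results the generic inputs vary independently of one another, whereas consecutive lag windows share all but one of their entries. Applying them requires discarding all but one day per window length. Their counts are also upper bounds for a class of models, and need not be attained by a particular model.

The second line concerns a single input trajectory. Without covariates, the ACE-DLNM is known in engineering as a Wiener system. \citet{bai} identified its linear part from prior information on the non-linearity. \citet{lacy} treated polynomial non-linearities by estimating products of coefficients as separate unknowns, which enlarges the problem considerably. \citet{boulle} proved a zero-one law for identification from one input, for analytic models that are linear in their parameters. To our knowledge, none of this work gives the number of observations needed when $f$ is an unknown spline.

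In this paper, we find that number. The results: (1) use one exposure series with its knots fixed in advance; (2) allow any set of outcome days and any covariate design, including time trends; (3) require no monotonicity of $f$; and (4) have matching upper and lower bounds. The dimension count behind the upper bounds comes from the first line of work. The new steps are a bound showing that overlap cannot lose more equations than it removes parameters, and a construction attaining the count in every design.

\section{The ACE-DLNM on a Single Record}

Outcomes are observed on a set $\cT=\{t_1<\dots<t_N\}$ of integer days. Their means $\mu_t$ satisfy
\begin{equation}\label{e:model}
g(\mu_t)=f\{E(t)\}+\sum_{j=1}^p h_j(z_{tj}),\qquad E(t)=\int_0^L w(l)X(t-l)\,dl,
\end{equation}
where $g$ is a known invertible link, $X$ is the exposure and $L$ is a positive integer. The weight obeys the scale constraint $\int_0^Lw^2=1$ and the sign constraint $\int_0^Lw>0$. Two parameter values are \emph{equivalent} if they give the same $\mu_t$ for all $t\in\cT$.

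\subsection{Limits of a Finite Record}

Both curves have to be restricted before identifiability is possible.

\begin{prop}\label{p:limit}
Fix any continuous $X$ and any finite $\cT$, and let $f$ range over continuously differentiable functions. If $w$ ranges over continuous functions satisfying the two constraints, every parameter value is equivalent to one with a different $w$. The same holds when $w$ is confined to a linear space of dimension at least two, provided the values $E(t)$ are distinct.
\end{prop}

The proof is in Appendix \ref{a:ex}; \citet[Lemma 1]{vanv} make an observation similar to the second assertion. We therefore study the model that \citet{pan25} fit, in which all functions belong to spline spaces.

\subsection{Continuous Exposure Process}

As in that paper, $X$ is the natural cubic spline through the daily concentrations, with knots at the half-integers. Let $B$ be the cubic B-spline with knots $-1/2,1/2,\dots,7/2$. Away from the ends of the record, $X(s)=\sum_j\xi_jB(s-j)$. We use outcome days whose windows $[t-L,t]$ lie at least four days inside the record. With $m=L+4$,
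\[
E(t)=\sum_{i=0}^{m-1}a_i\xi_{t-i},\qquad a_i=\int_0^Lw(l)B(i-l)\,dl,\qquad \sum_ia_i=\int_0^Lw.
\]
Collect $\xi_j$, $t_1-m+1\le j\le t_N$, in a vector $\xi\in\R^n$. Each B-spline involved is itself a natural spline, so the linear map from the concentrations to $\xi$ is onto. Null sets and non-empty open sets of $\xi$ thus correspond to sets of concentration series of the same kind.

We take $w$ from a spline space of dimension $d^w$ on which $w\mapsto a$ is injective. This is a rank condition on a known $m\times d^w$ matrix. It holds, for example, if the interior knots of $w$ are half-integers, since then $a=0$ makes $w$ orthogonal to itself. It is also necessary: reflecting $w$ along a non-zero element of the kernel preserves $a$ and both constraints. From now on we identify $w$ with $a$.

\subsection{Identifiability}

Only the following features of the model are used.
\begin{enumerate}[(C1)]
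\item The weights lie in a subspace $\cA\subseteq\R^m$ of dimension $d=d^w\ge2$, which carries an inner-product norm and contains a vector with positive entries. A weight is \emph{admissible} if $\|a\|=1$ and $\sum_ia_i>0$.
\item The ACERF lies in the space $\cF$ of twice continuously differentiable cubic splines on $\R$ with $k-3\ge0$ fixed knots and $f(0)=0$. Thus $\dim\cF=k=d^f-1$, and there are $k-2$ knot intervals, counting the unbounded ones.
\item The vector $h=\{\sum_jh_j(z_{tj})\}_{t\in\cT}$, including the intercept, ranges over a fixed subspace $\cH\subseteq\R^N$ of dimension $q$ that contains the constants.
\end{enumerate}
In model \eqref{e:model}, $\|a\|^2=\int w^2$, and a constant $w$ gives the positive vector in (C1). The convention $f(0)=0$ only assigns the intercept to $h$.

We say that the weight is \emph{identified} at $(a,f)$ if every parameter value equivalent to $(a,f,h)$ has weight $a$. This does not depend on $h$. A day $t$ is \emph{active} if $E(t)$ belongs to a closed knot interval on which $f$ is not constant. It is \emph{curved} if $E(t)$ belongs to one on which $f$ is not affine. For almost every $f\in\cF$, all days are curved, whatever $a$ and $\xi$ may be.

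\section{Thresholds}

Define
\[
N_1=d+k+q,\qquad N_2=2d+2k+q-2.
\]
The model has $N_1-1$ free parameters. Neither number involves the window length $m$ or the spacing of the days.

\subsection{Sufficient Numbers of Days}

\begin{theorem}\label{t:upper}
Assume (C1)--(C3).
\begin{enumerate}[(a)]
\item For almost every admissible $a$ and every $f\in\cF$, the following holds for almost every $\xi$: if at least $N_1$ days are curved, the weight is identified at $(a,f)$.
\item For almost every $\xi$, the following holds simultaneously for all admissible $a$ and all $f\in\cF$ with at least $N_2$ curved days. Every equivalent parameter value whose ACERF has no constant piece has weight $a$. If $a_0\ne0$, then every equivalent parameter value has weight $a$.
\item For almost every $\xi$, the weight is identified simultaneously at all $(a,f)$ with at least $2N_2-1$ active days.
\end{enumerate}
\end{theorem}

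The proof is in Appendix \ref{a:upper}. The statements about $\xi$ hold with probability one whenever the concentrations have a joint density given the covariates. No stationarity or mixing is required.

A count of parameters alone cannot prove the theorem. For any series $\xi$, the $D$-parameter function $\prod_{i=0}^{m-1}\prod_{j=1}^D(\xi_{t-i}-\theta_j)$ vanishes on $mD$ consecutive days when $\theta_j=\xi_{jm}$. On generic disjoint windows it vanishes at most $D$ times. Overlap can therefore multiply the required number of days by $m$, and the theorem shows that it does not do so for the ACE-DLNM.

\subsection{Necessary Numbers of Days}

\begin{theorem}\label{t:lower}
Assume (C1)--(C3), with $\cT$, $\cA$, $\cH$ and the knots otherwise arbitrary.
\begin{enumerate}[(a)]
\item If $N<N_1$, there is a non-empty open set of triples $(a,f,\xi)$, with $a$ admissible, at which the weight is not identified.
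\item If $N<N_2$, there is a non-empty open set of $\xi$ for each of which two equivalent parameter values have different weights.
\end{enumerate}
In both parts, the two weights can be taken to have non-zero entry at index $0$, and the two ACERFs to have degree three on every knot interval. In particular, all days are curved.
\end{theorem}

The proof is in Appendix \ref{a:lower}. Thus the thresholds in Theorem \ref{t:upper}(a) and (b) are exact in every design. The next result shows that ``curved'' cannot be replaced by ``active'' in part (b), and that the factor $2$ in part (c) cannot be replaced by a smaller constant.

\begin{prop}\label{p:affine}
For every $q\ge1$ there is a model satisfying (C1)--(C3), with $N=2q$ consecutive days and $N_2=q+14$, and a pair $(a,f)$ with $a_0\neq0$, such that on a non-empty open set of $\xi$ all days are active and the weight is not identified.
\end{prop}

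The example, given in Appendix \ref{a:ex}, has one intercept for each pair of days.

\subsection{The ACERF and the Covariate Terms}

\begin{cor}\label{c:f}
For almost every $\xi$, the following holds at every $(a,f)$ at which the weight is identified. The ACERF is determined up to an additive constant on each knot interval containing $E(t)$ for at least $N_1-1$ days. If every knot interval has this property, the whole parameter $(a,f,h)$ is determined.
\end{cor}

The proof is in Appendix \ref{a:cor}. Some coverage condition is unavoidable, because a B-spline whose support contains no ACE does not affect the mean. Theorem \ref{t:upper} needs no such condition.

\section{Application: Air Pollution Study Designs}

The Canadian analysis of \citet{pan25} has 6,574 days per city and $L=15$, so $m=19$. Injectivity of $w\mapsto a$ then requires $d^w\le19$. As an illustration, take $d^w=15$, $d^f=20$ and $q=50$, with the rank condition satisfied. Then $N_1=84$, $N_2=116$ and $2N_2-1=231$, and the days may be consecutive. By comparison, 116 outcome days with disjoint windows span at least 2,186 days. The bound 231 covers a linear, non-constant ACERF such as the one reported for Hamilton. A null ACERF has no active days, in line with the uninformative weights reported for Vancouver.

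That analysis defines the basis for $f$ from a data-dependent bound on the ACE, rounded to an integer. Theorem \ref{t:upper} still applies when the knots are determined by such a bound, because only countably many knot sequences can arise and a countable union of null sets is null.

Since $\cA$ and $\cT$ are arbitrary, the results also cover missing outcomes and hourly exposures with daily outcomes. For $M$ pollutants entering one index with separate lag weights, interleave the $M$ series and take $d=Md^w$. The single-index ACE-DLNM of \citet{pan26} is a submodel of this one, so Theorem \ref{t:upper}(b) and (c) apply to it. We do not claim that they are sharp for that submodel.

\section{Discussion}

The lag weights of the spline ACE-DLNM are identified by one finite exposure record. The number of curved days required depends only on the dimensions of the three spaces in the model, and Theorems \ref{t:upper} and \ref{t:lower} give it exactly.

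These results concern the map from parameters to means. They do not measure precision, and accurate estimation from noisy counts may need far more than $N_2$ days. They also treat concentrations as continuous measurements, so they do not certify a particular rounded series. Two questions remain open: the exact threshold for a given covariate design when $f$ has affine pieces, and the threshold for additive models with several ACERFs.

\begin{thebibliography}{99}
\bibitem[Alberti et~al.(2026)]{alberti} Alberti, G.~S., Poletti, D., Sanna, S. and Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
\bibitem[Amir et~al.(2023)]{amir} Amir, T., Gortler, S.~J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.
\bibitem[Bai and Reyland(2008)]{bai} Bai, E.-W. and Reyland, J. (2008). Towards identification of Wiener systems with the least amount of a priori information on the nonlinearity. \emph{Automatica} 44, 910--919.
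\bibitem[Boull\'e et~al.(2026)]{boulle} Boull\'e, N., Halikias, D., Otto, S.~E. and Townsend, A. (2026). One-shot identification of analytic systems. arXiv:2611.30470.
\bibitem[Draisma(2008)]{draisma} Draisma, J. (2008). A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra} 212, 349--363.
\bibitem[Dym and Gortler(2022)]{dym} Dym, N. and Gortler, S.~J. (2022). Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem[Gale(1968)]{gale} Gale, D. (1968). Optimal assignments in an ordered set: an application of matroid theory. \emph{J. Combin. Theory} 4, 176--180.
\bibitem[Gesmundo et~al.(2025)]{gesmundo} Gesmundo, F., Grosdos, A. and Uschmajew, A. (2025). Identifiability through special linear measurements. arXiv:2505.24328.
\bibitem[Hartshorne(1977)]{hart} Hartshorne, R. (1977). \emph{Algebraic Geometry}. Springer.
\bibitem[Lacy and Bernstein(2003)]{lacy} Lacy, S.~L. and Bernstein, D.~S. (2003). Identification of FIR Wiener systems with unknown, non-invertible, polynomial non-linearities. \emph{Int. J. Control} 76, 1500--1507.
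\bibitem[Lin and Kulasekera(2007)]{lin} Lin, W. and Kulasekera, K.~B. (2007). Identifiability of single-index models and additive-index models. \emph{Biometrika} 94, 496--501.
\bibitem[Pan et~al.(2025)]{pan25} Pan, T., Shin, H.~H., McGee, G. and Stringer, A. (2025). Estimating associations between cumulative exposure and health via generalized distributed lag non-linear models using penalized splines. arXiv:2505.15759.
\bibitem[Pan et~al.(2026)]{pan26} Pan, T., Shin, H.~H., Stringer, A. and McGee, G. (2026). A unified framework for multiple exposure distributed lag non-linear models for air pollution epidemiology. arXiv:2604.22692.
\bibitem[Sontag(1996)]{sontag96} Sontag, E.~D. (1996). Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. \emph{Adv. Comput. Math.} 5, 245--268.
\bibitem[Sontag(2002)]{sontag02} Sontag, E.~D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
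\bibitem[Sontag(2026)]{sontag26} Sontag, E.~D. (2026). When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? arXiv:2612.47474.
\bibitem[Van Vaerenbergh et~al.(2013)]{vanv} Van Vaerenbergh, S., V\'ia, J. and Santamar\'ia, I. (2013). Blind identification of SIMO Wiener systems based on kernel canonical correlation analysis. arXiv:1303.3525.
\bibitem[Wilson et~al.(2022)]{wilson} Wilson, A., Hsu, H.-H.~L., Chiu, Y.-H.~M., Wright, R.~O., Wright, R.~J. and Coull, B.~A. (2022). Kernel machine and distributed lag models for assessing windows of susceptibility to environmental mixtures in children's health studies. \emph{Ann. Appl. Stat.} 16, 1090--1110.
\end{thebibliography}

\appendix

\section{Examples of Non-Identifiability}\label{a:ex}

\begin{proof}[Proof of Proposition \ref{p:limit}]
Choose a continuous $v\ne0$ on $[0,L]$ orthogonal to the finitely many functions $1$, $w$ and $X(t-\cdot)$, $t\in\cT$. Put $\rho=(1+\int v^2)^{1/2}$, $\widetilde w=(w+v)/\rho$ and $\tf(E)=f(\rho E)$. Then $\widetilde w\ne w$ satisfies both constraints, and the means are unchanged. For the second assertion, take $\widetilde w\ne w$ satisfying the constraints and so close to $w$ that its ACEs $\widetilde E(t)$ are still distinct. Let $\tf$ be a polynomial with $\tf\{\widetilde E(t)\}=f\{E(t)\}$ for all $t\in\cT$.
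\end{proof}

\begin{proof}[Proof of Proposition \ref{p:affine}]
Let $\cA=\R^2$ with the Euclidean norm, and let the knots be $5/4$, $3/2$ and $7/4$, so that $d=2$ and $k=6$. Let $\cT=\{1,\dots,2q\}$, and let $\cH$ consist of the vectors that are constant on each pair $\{2j-1,2j\}$. Take $a=(2,1)/\sqrt5$ and $b=(1,2)/\sqrt5$, with ACEs $u_t$ and $v_t$. Choose $f''$ to be a multiple of the hat function on the three knots, so that $f(U)=-U$ for $U\le5/4$ and $f(U)=2U+C$ for $U\ge7/4$. Put $\tf=-f$.

Suppose that $\xi_j$ is near $\sqrt5$ for odd $j$ and near $0$ for even $j$. On odd days $(u_t,v_t)$ is near $(2,1)$, and $f(u_t)-\tf(v_t)=3\xi_t/\sqrt5+C$. On even days it is near $(1,2)$, and $f(u_t)-\tf(v_t)=3\xi_{t-1}/\sqrt5+C$. The difference therefore belongs to $\cH$, and every day is active.
\end{proof}

\section{Sufficient Numbers of Days}\label{a:upper}

\subsection{Dimension Counts}

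For $a\in\C^m$, let $a[t]\in\C^n$ have entry $a_i$ in position $t-i$, $0\le i<m$, and zeros elsewhere. Thus $E(t)=a[t]\cdot\xi$. If $a\ne0$, the vectors $a[t]$, $t\in\cT$, are in echelon form and hence linearly independent.

Fix bases of $\cA$ and $\cH$. For $\cF$ use the truncated power basis, adjusted by constants to vanish at $0$. Let $\K_0$ be the field generated over $\mathbb Q$ by the knots, the entries of the first two bases, and the Gram matrix of the basis of $\cA$. Adjoining a parameter to a field means adjoining its coordinates in these bases. We write $\td$ for transcendence degree. For any countable subfield of $\R$, almost every $\xi$ has entries that are algebraically independent over it, because the zero set of a non-zero polynomial is null.

We use three standard facts about complex algebraic sets.
\begin{enumerate}[(F1)]
\item A point of an $r$-dimensional algebraic set defined over $\K$ generates an extension of $\K$ of transcendence degree at most $r$.
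\item Two algebraic cones in $\C^r$ whose dimensions sum to more than $r$ share a non-zero point.
\item The common zero set of some non-constant polynomials has dimension at most that of the common zero set of their leading homogeneous forms.
\end{enumerate}
Facts (F2) and (F3) follow from the projective dimension theorem \citep[Theorem I.7.2]{hart}. For (F3), intersect the projective closure of the zero set with the hyperplane at infinity.

\begin{lemma}\label{l:count}
Let $\K_*\subseteq\K\subseteq\R$ be fields, and let the entries of $\xi$ be algebraically independent over $\K_*$. Then $\td(\K/\K_*)\ge r$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\xi$ belongs to an algebraic set of dimension at most $n-r$ defined over $\K$;
\item for $r$ distinct indices $j$, the entry $\xi_j$ is algebraic over $\K(\xi_i:i<j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\td\{\K(\xi)/\K\}\le n-r$, while $\td\{\K(\xi)/\K_*\}\ge n$.
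\end{proof}

The next lemma shows that overlap can create a linear dependence only for a small set of pairs of weights. Here $\cA_\C$ is the complex span of $\cA$.

\begin{lemma}\label{l:cone}
Fix $(\alpha_t,\beta_t)\in\C^2\setminus\{0\}$ for $t\in\cT$. The pairs $(a,b)\in\cA_\C^2$ for which the vectors $\alpha_ta[t]-\beta_tb[t]$, $t\in\cT$, are linearly dependent form an algebraic cone $\cB$ of dimension at most $d$.
\end{lemma}

\begin{proof}
The set is defined by the vanishing of maximal minors, which are homogeneous in $(a,b)$. Choose $\tau$ with $\alpha_t\ne\tau\beta_t$ for all $t$. At $(a,b)=(\ell,\tau\ell)$ with $\ell\ne0$, the vectors are non-zero multiples of $\ell[t]$ and are independent. Hence $\cB$ meets a $d$-dimensional subspace of $\cA_\C^2$ only at the origin, and (F2) applies.
\end{proof}

\subsection{Consequences of Equivalence}\label{a:common}

In each part of Theorem \ref{t:upper}, discard the days that are not curved (parts (a) and (b)) or not active (part (c)). The restriction of $\cH$ to the remaining days is defined over $\K_0$ and has dimension at most $q$. We may therefore assume that all $N$ days are of the required kind.

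Suppose that $(a,f,h)$ and $(b,\tf,\widetilde h)$ are equivalent and $a\ne b$. Distinct admissible weights are linearly independent. With $u_t=a[t]\cdot\xi$, $v_t=b[t]\cdot\xi$ and $\eta=\widetilde h-h\in\cH$,
\begin{equation}\label{e:equiv}
f(u_t)-\tf(v_t)=\eta_t,\qquad t\in\cT.
\end{equation}
Write $f_i$ and $\tf_j$ for the polynomial pieces of the two splines. For each $t$, choose closed knot intervals $i(t)$ and $j(t)$ containing $u_t$ and $v_t$, where $f_{i(t)}$ is non-affine in parts (a) and (b) and non-constant in part (c). The non-constant polynomial
\[
P_t(U,V)=f_{i(t)}(U)-\tf_{j(t)}(V)-\eta_t
\]
vanishes at $(u_t,v_t)$.

Let $\K_*\supseteq\K_0$ be a countable field over which the entries of $\xi$ are algebraically independent. Put
\[
\K=\K_*(a,b,f,\tf,\eta),\qquad \Delta=\td(\K/\K_*).
\]
Let $\iota$ be the smallest index with $(a_\iota,b_\iota)\ne(0,0)$, and set $c=b_\iota a-a_\iota b$. Then $c\ne0$ and $c_\iota=0$. The newest exposure entering $(u_t,v_t)$ is $\xi_{t-\iota}$, and changing it moves this point in the direction $(a_\iota,b_\iota)$. Call $t$ a \emph{line day} if
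\begin{equation}\label{e:line}
P_t(u_t+a_\iota s,\;v_t+b_\iota s)=0\quad\text{for all }s,
\end{equation}
and let $\cS$ be the set of line days.

\begin{lemma}\label{l:two}
We have $N-|\cS|\le\Delta$ and $|\cS|\le\Delta$.
\end{lemma}

\begin{proof}
If $t\notin\cS$, then $P_t(u_t,v_t)=0$ is a non-trivial polynomial equation for $\xi_{t-\iota}$ with coefficients in $\K(\xi_j:j<t-\iota)$. Lemma \ref{l:count}(ii) gives the first bound.

For the second, parameterize the line $b_\iota U-a_\iota V=\delta$ as $\delta e+s(a_\iota,b_\iota)$, with a fixed $e\in\K^2$. The coefficients of $P_t$ along this line, as a polynomial in $s$, are polynomials in $\delta$ over $\K$, and they are not all zero. If $t\in\cS$, they all vanish at $\delta=c[t]\cdot\xi$. This number is therefore algebraic over $\K$. Apply Lemma \ref{l:count}(ii) to the newest entry of $\xi$ that it involves.
\end{proof}

\begin{lemma}\label{l:dich}
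If $N>\Delta$, one can choose a linear factor $\alpha_tU-\beta_tV$ of the leading form of each $P_t$ so that the vectors $\alpha_ta[t]-\beta_tb[t]$, $t\in\cT$, are linearly dependent. The numbers $\alpha_t,\beta_t$ can be taken algebraic over $\K_0(f,\tf)$.
\end{lemma}

\begin{proof}
The leading form of $P_t$ is a binary form over $\K_0(f,\tf)$, so it splits into linear factors over the algebraic closure of that field. Since $a[t]$ and $b[t]$ are independent, substituting $U=a[t]\cdot y$ and $V=b[t]\cdot y$ in it gives the leading form of the polynomial $y\mapsto P_t(a[t]\cdot y,b[t]\cdot y)$ on $\C^n$. The common zero set of these $N$ forms is a finite union of linear spaces, one for each choice of factors. If every choice gave independent vectors, this union would have dimension $n-N$. Then (F3) and Lemma \ref{l:count}(i) would give $\Delta\ge N$.
\end{proof}

A polynomial of degree $r\ge2$ can be written uniquely as $A(U-\sigma)^r$ plus terms of degree at most $r-2$. We call $\sigma$ its \emph{centre}. Let $\sigma_i$ and $\widetilde\sigma_j$ denote the centres of $f_i$ and $\tf_j$.

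\begin{lemma}\label{l:line}
Suppose that every $f_{i(t)}$ is non-affine, that $\cS\ne\emptyset$, and that either $a_0\ne0$ or $\tf$ has no constant piece. Then $a_\iota b_\iota\ne0$. Put $\lambda=a_\iota/b_\iota$. For $t\in\cS$, $i=i(t)$ and $j=j(t)$,
\begin{align}
c[t]\cdot\xi&=b_\iota\sigma_i-a_\iota\widetilde\sigma_j,\label{e:centre}\\
\tf_j(V)&=f_i\{\sigma_i+\lambda(V-\widetilde\sigma_j)\}-\eta_t.\label{e:copy}
\end{align}
In particular, $\tf_j'''=\lambda^3f_i'''$. Moreover, if $\bar c$ is a non-zero entry of $c$, then $\td\{\K_*(c/\bar c)/\K_*\}\le d-2$.
\end{lemma}

\begin{proof}
If $b_\iota=0$, then \eqref{e:line} makes $f_i$ constant. If $a_\iota=0$, then $a_0=0$ and \eqref{e:line} makes $\tf_j$ constant. Both cases are excluded. Hence \eqref{e:line} shows that $f_i$ and $\tf_j$ have a common degree $r\ge2$. Comparing the coefficients of $s^r$ and $s^{r-1}$ gives $(u_t-\sigma_i)/a_\iota=(v_t-\widetilde\sigma_j)/b_\iota$, which is \eqref{e:centre}. Substituting $V=v_t+b_\iota s$ in \eqref{e:line} then gives \eqref{e:copy}. Finally, $c/\bar c$ has entry $0$ at index $\iota$ and entry $1$ at another index. These two conditions define an affine subspace of $\cA$ over $\K_0$ of dimension $d-2$.
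\end{proof}

\subsection{Proof of Theorem \ref{t:upper}(b) and (c)}

Take $\K_*=\K_0$, so that the exceptional set of $\xi$ does not depend on the parameters. Equation \eqref{e:equiv} is homogeneous in $(f,\tf,\eta)$ and $f\ne0$. Before forming $\K$, we rescale this triple so that one coordinate of $f$ equals $1$. Since $\|a\|=\|b\|=1$,
\[
\Delta\le2(d-1)+(2k+q-1)=N_2-1.
\]
Lemma \ref{l:two} gives $N\le2\Delta\le2N_2-2$. This proves (c).

For (b), suppose that $N\ge N_2$. Then $N>\Delta$, so $\cS\ne\emptyset$ by Lemma \ref{l:two}, and Lemmas \ref{l:dich} and \ref{l:line} apply. Form the bipartite graph whose vertices are the pieces of $f$ and of $\tf$, with an edge $\{i(t),j(t)\}$ for each $t\in\cS$. Let $r$ be the number of edges in a spanning forest, and put $\K'=\K_0(f,\tf,\eta)$. We make three estimates.

\emph{Line days.} For every edge, $b_\iota\sigma_i-a_\iota\widetilde\sigma_j$ is an alternating sum of the same quantities along a path in the forest. After division by $\bar c$, all the equations \eqref{e:centre} therefore have coefficients in a field generated over $\K_0$ by $c/\bar c$ and $r$ further numbers. Lemma \ref{l:count}(ii), applied to that field, gives
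\begin{equation}\label{e:b1}
|\cS|\le d-2+r.
\end{equation}

\emph{Spline coefficients.} The third derivatives on the different knot intervals are independent linear functionals on $\cF$. Removing leaves one at a time shows that the $r$ relations $\tf_j'''=\lambda^3f_i'''$ belonging to the forest are independent. The normalized triple $(f,\tf,\eta)$ thus lies in an affine space over $\K_0(\lambda)$ of dimension $2k+q-1-r$. Allowing one degree for $\lambda$,
\begin{equation}\label{e:b2}
\td(\K'/\K_0)\le2k+q-r.
\end{equation}

\emph{Weights.} By Lemmas \ref{l:cone} and \ref{l:dich}, $(a,b)$ belongs to a cone of dimension at most $d$ defined over the algebraic closure of $\K'$. Take a real $\rho$ transcendental over $\K$. The cone contains $(\rho a,\rho b)$. Since $\rho^2=\|\rho a\|^2$, all of $\rho$, $a$ and $b$ are algebraic over $\K'(\rho a,\rho b)$. By (F1), $\td\{\K(\rho)/\K'\}\le d$, so
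\begin{equation}\label{e:b3}
\td(\K/\K')\le d-1.
\end{equation}

Combining Lemma \ref{l:two} with \eqref{e:b1}--\eqref{e:b3} gives
\[
N\le|\cS|+\Delta\le(d-2+r)+(2k+q-r)+(d-1)=N_2-1,
\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{t:upper}(a)}

Almost every admissible $a$ has $a_0\ne0$ and $\td\{\K_0(a)/\K_0\}=d-1$. Fix such an $a$ and any $f$, and take $\K_*=\K_0(a,f)$. No rescaling is made in this part. We have $\Delta\le(d-1)+k+q=N_1-1$. Suppose that $N\ge N_1$. As before, $\cS\neq\emptyset$ and Lemmas \ref{l:dich} and \ref{l:line} apply.

\emph{Weights.} We claim that $b$ is algebraic over $\K_*(\tf)$. Take the factors from Lemma \ref{l:dich} and let $\cT_0=\{t:\beta_t=0\}$. Scale them so that $\beta_t=1$ outside $\cT_0$. Let $\cB'$ be the set of $(s,\ell)\in\C\times\cA_\C$ for which the vectors
\[
a[t]\quad(t\in\cT_0),\qquad s\alpha_ta[t]-\ell[t]\quad(t\notin\cT_0)
\]
are dependent. It is an algebraic cone containing $(1,b)$, and it is defined over the algebraic closure of $\K_*(\tf)$.

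Suppose that $(0,\ell)\in\cB'$ with $\ell\ne0$. Apply Lemma \ref{l:cone} with the pairs $(1,0)$ on $\cT_0$ and $(0,1)$ elsewhere. The resulting cone is defined over $\K_0$, has dimension at most $d$, and contains $(\rho a,\rho'\ell)$ for all $\rho,\rho'$. Take $\rho,\rho'$ algebraically independent over $\K_0(a,\ell)$. Then $\rho a$ generates an extension of $\K_0$ of transcendence degree $d$, and $\rho'\ell$ adds at least one. This contradicts (F1).

Thus $\cB'$ meets the hyperplane $s=0$ only at the origin. By (F2) it has dimension at most one, so it is a finite union of lines. Its section at $s=1$ is finite, which proves the claim.

\emph{Line days.} Let $J\ge1$ be the number of distinct values of $j(t)$, $t\in\cS$. The centres $\sigma_i$ belong to $\K_*$. After division by $\bar c$, the equations \eqref{e:centre} have coefficients in the field generated over $\K_*$ by $c/\bar c$, by $b_\iota/\bar c$, and by the $J$ numbers $a_\iota\widetilde\sigma_j/\bar c$. Hence $|\cS|\le d-1+J$ by Lemma \ref{l:count}(ii).

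\emph{Spline coefficients.} An element of $\cF$ is determined, linearly over $\K_0$, by its first derivative on one knot interval and its third derivatives on the others. Fix one of the $J$ intervals, say $j$. By \eqref{e:copy}, $\tf_j'$ has coefficients in $\K_*(\lambda,\widetilde\sigma_j)$, and the third derivatives on all $J$ intervals belong to $\K_*(\lambda)$. There are $k-2-J$ other intervals, so $\td\{\K_*(\tf)/\K_*\}\le k-J$. By the claim, $\Delta\le k-J+q$.

Lemma \ref{l:two} now gives $N\le(d-1+J)+(k-J+q)=N_1-1$, a contradiction. \qed

\subsection{Proof of Corollary \ref{c:f}}\label{a:cor}

Let the entries of $\xi$ be algebraically independent over $\K_0$. With $b=a$ and $\varphi=f-\tf$, equation \eqref{e:equiv} reads $\varphi(u_t)=\eta_t$. Suppose that $\varphi$ is non-constant on a knot interval. Rescale $(\varphi,\eta)$ so that one coordinate equals $1$. Then $\K_0(a,\varphi,\eta)$ has transcendence degree at most $N_1-2$ over $\K_0$. Whenever $u_t$ lies in that interval, it is algebraic over this field. By Lemma \ref{l:count}(ii), there are at most $N_1-2$ such days. This proves the first assertion. If $\varphi$ is constant on every interval, continuity and $\varphi(0)=0$ give $\varphi=0$, and then $\eta=0$. \qed

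\section{Necessary Numbers of Days}\label{a:lower}

We prove both parts of Theorem \ref{t:lower} together, with $\nu=1$ for (a) and $\nu=2$ for (b). It is enough to treat $N=N_\nu-1$. Indeed, one can append days and extend a basis of $\cH$ to them, keeping the constant vector constant, and equivalence on the larger set implies equivalence on $\cT$.

Let $\theta=(a,b,f,\tf,\eta)$, where $a$ and $b$ range over the unit sphere of $\cA$, $f,\tf\in\cF$ and $\eta\in\cH$. Define
\[
R_t(\theta,\xi)=f(u_t)-\tf(v_t)-\eta_t,\qquad u_t=a[t]\cdot\xi,\quad v_t=b[t]\cdot\xi.
\]
The \emph{free parameters} are $(b,\tf,\eta)$ if $\nu=1$, and all of $\theta$ if $\nu=2$. Call $\theta$ \emph{general} if $a$ and $b$ are distinct and admissible, all pieces of $f$ and $\tf$ have degree three, and
\begin{equation}\label{e:general}
a_lb_l\ne0,\qquad a_l^3f_i'''\ne b_l^3\tf_j'''\qquad\text{for }l\in\{0,m-1\}\text{ and all }i,j.
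\end{equation}
The general $\theta$ form an open set. By (C1), its closure contains every $\theta$ with $\sum a_i\ge0$ and $\sum b_i\ge0$.

We construct a general $\theta$ and a series $\xi$ at which all $R_t$ vanish and their Jacobian in the free parameters has rank $N$. The implicit function theorem then gives a general solution for all nearby $(a,f,\xi)$ if $\nu=1$, and for all nearby $\xi$ if $\nu=2$. Since a solution makes $(a,f,0)$ and $(b,\tf,\eta)$ equivalent, this proves the theorem.

\subsection{First Stage: The Initial Days}

Put $Q=d+2$ if $\nu=1$ and $Q=2d+3$ if $\nu=2$, so that $N-q=Q+\nu(k-3)$. Let $q_j$ be the dimension of the restriction of $\cH$ to the first $j$ days. As $j$ goes from $0$ to $N$, the number $j-q_j$ rises from $0$ to $N-q$ in steps of $0$ or $1$. Choose $N_0$ with $N_0-q_{N_0}=Q$.

On the first $N_0$ days we use exposures of widely separated sizes, so that one term dominates a Jacobian determinant. This device is in the spirit of tropical arguments for secant dimensions \citep{draisma}.

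\emph{A solution.} Choose a basis $\ell_1,\dots,\ell_d$ of $\cA$ in echelon form: if $i_r$ is the largest index at which $\ell_r$ is non-zero, then $i_1<\dots<i_d=m-1$. Scale each $\ell_r$ to have norm one and non-negative sum, and let $A_r\ne0$ be its entry at $i_r$. Define
\[
M=(3/2)^{1/(i_d-i_1)},\qquad \omega_r=M^{i_d-i_r},\qquad e_t=M^{t-i_d}.
\]
Then $3/2=\omega_1>\dots>\omega_d=1$, and $e_t$ is strictly increasing. Put $\xi_j=y_jz^{M^j}$. As $z\downarrow0$,
\begin{equation}\label{e:asym}
z^{-\omega_re_t}\,\ell_r[t]\cdot\xi\longrightarrow A_ry_{t-i_r},
\end{equation}
with convergence of the coefficients of these linear forms in $y$. Take
\[
a=\ell_1,\quad b=\ell_d,\quad f(U)=U^2,\quad \tf(V)=(A_1^2/A_d^3)V^3,\quad\eta=0.
\]
Then $z^{-3e_t}R_t$ extends continuously to $z=0$, together with its derivative in $y$, with value $A_1^2(y_{t-i_1}^2-y_{t-i_d}^3)$. These limits vanish at $y=(1,\dots,1)$, where their gradients are in echelon form. The implicit function theorem gives $y(z)\to(1,\dots,1)$ such that $R_t=0$ on the first $N_0$ days for all small $z>0$.

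\emph{Its Jacobian.} The tangent space of the sphere at $b$, together with $b$ itself, spans $\cA$; the same is true for $a$. Hence the column space of the Jacobian on these days contains the restriction of $\cH$ and the vectors with entries
\[
v_t,\qquad v_t^2,\qquad v_t^2\,(\ell_r[t]\cdot\xi)\quad(1\le r\le d).
\]
If $\nu=2$, it also contains those with entries
\[
u_t,\qquad u_t^3,\qquad u_t\,(\ell_r[t]\cdot\xi)\quad(2\le r\le d).
\]
This lists $Q$ vectors. By \eqref{e:asym}, each has entries $z^{\pi e_t}\{C_\pi+o(1)\}$ with $C_\pi\ne0$. The exponents $\pi$ are $1$, $2$ and $2+\omega_r\in[3,7/2]$ in the first list. They are $3/2$, $9/2$ and $3/2+\omega_r\in[5/2,3)$ in the second. They are therefore distinct, and we order them as $\pi_1>\dots>\pi_Q>0$.

Adjoin a basis of the restriction of $\cH$ to obtain an $N_0\times N_0$ matrix, and expand its determinant along the $Q$ listed columns. A set of days $s_1<\dots<s_Q$ contributes exactly when the basis has a non-zero minor on the complementary days. These sets are the bases of a matroid, namely the dual of the row matroid of that basis. By the greedy property of matroids \citep{gale}, one of them, $s_1^*<\dots<s_Q^*$, satisfies $s_r^*\le s_r$ for every $r$ and every contributing set.

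For a given set, the strict rearrangement inequality shows that the smallest power of $z$ is $\sum_r\pi_re_{s_r}$, and that only one assignment of columns to days attains it. Among the sets, this power is uniquely minimized by $s^*$. One term thus dominates the determinant, and the Jacobian has rank $N_0$ for small $z$.

Fix a small $z$. The $N_0$ values $u_t$ are near $0$ and have the same sign, so they lie in one open knot interval $I_a$ whose closure contains $0$. Likewise, the $v_t$ lie in such an interval $I_b$. Since $a_{m-1}=0$, we also have $\partial R_t/\partial\xi_{t-m+1}=-A_d\tf'(v_t)\ne0$ on these days.

\subsection{Second Stage: The Remaining Days}

Let $\cZ$ be the space of triples $\zeta=(\varphi,\psi,\chi)\in\cF\times\cF\times\cH$ such that $\varphi=0$ on $I_a$, $\psi=0$ on $I_b$, and $\chi=0$ on the first $N_0$ days. If $\nu=1$, we require $\varphi=0$ everywhere. Then
\[
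\dim\cZ=\nu(k-3)+q-q_{N_0}=N-N_0.
\]
Write $\theta+\zeta$ for the result of adding $\zeta$ to $(f,\tf,\eta)$, and put $Z_t(\zeta)=\varphi(u_t)-\psi(v_t)-\chi_t$.

We show by induction on $j=N_0,\dots,N$ that there is a pair $(\theta,\xi)$, with $\theta$ general, such that:
\begin{enumerate}[(i)]
\item $R_t=0$ on the first $j$ days;
\item on the first $N_0$ days, $u_t\in I_a$, $v_t\in I_b$, and the Jacobian in the free parameters has rank $N_0$;
\item the functionals $Z_{t_r}$, $N_0<r\le j$, are linearly independent on $\cZ$;
\item $\partial R_t/\partial\xi_{t-m+1}\ne0$ on the first $j$ days.
\end{enumerate}
Conditions (ii)--(iv) are open. Conditions (ii) and (iii) are unaffected by adding an element of $\cZ$ to $\theta$. Because $Z_t=0$ on the first $N_0$ days, they imply that the Jacobian on the first $j$ days has rank $j$. The case $j=N$ is therefore what we need.

We begin with three observations.

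\emph{Moving $\theta$.} If the gradients in $\xi$ of the equations already solved are independent, any small change in $\theta$ can be compensated by a small change in $\xi$. Under (iv), these gradients are in echelon form. Applied to the pair from the first stage, this makes $\theta$ general and starts the induction.

\emph{Moving the next line.} Assume (i) and (iv) for $j<N$, with $\theta$ general, and let $t=t_{j+1}$. Put $\delta=b_0u_t-a_0v_t$. This is a non-zero linear function of $\xi$ that does not involve $\xi_t$. Its gradient is not a combination of the gradients of $R_{t_1},\dots,R_{t_j}$. Indeed, if $t'$ were the earliest day in such a combination, (iv) would leave a non-zero entry at position $t'-m+1$, which belongs to no later window. We can therefore move $\delta$ through an interval, keeping $\theta$ fixed and preserving the first $j$ equations.

\emph{Tangencies are finite in number.} For general $\theta$ and $l\in\{0,m-1\}$, the curve $\Gamma_t=\{(U,V):f(U)-\tf(V)=\eta_t\}$ contains finitely many points with
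\begin{equation}\label{e:tangent}
a_lf'(U)=b_l\tf'(V).
\end{equation}
To see this, fix a pair of pieces, with third derivatives $C$ and $\widetilde C$. The leading forms of the two equations are proportional to $CU^3-\widetilde CV^3$ and $a_lCU^2-b_l\widetilde CV^2$. A common zero other than the origin would satisfy $U/a_l=V/b_l$ and contradict \eqref{e:general}. Now apply (F3).

\medskip
\emph{Induction step.} Assume the statement for $j<N$ and let $t=t_{j+1}$. Changing $s=\xi_t$ has no effect on earlier days. It moves $(u_t,v_t)$ along the line $b_0U-a_0V=\delta$ in the direction $(a_0,b_0)$. Let $G(s)$ be the resulting value of $R_t$. By the last two observations, we may first adjust $\delta$ so that $G$ has only simple zeros and the line contains no point whose two coordinates are both knots.

The second property has the following consequence. If two splines $\varphi$ and $\psi$ make $\varphi(U)-\psi(V)$ constant on the line, then both are polynomials. This holds because the line crosses every knot of each spline at a separate point, so a jump in a third derivative cannot cancel.

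The common kernel of the functionals in (iii) has dimension $N-j\ge1$. We claim that it contains an element $\zeta$ for which $F(s)=Z_t(\zeta)$ is not identically zero in $s$. If some element has $(\varphi,\psi)\ne(0,0)$, it serves, because a non-zero spline vanishing on an interval is not a polynomial. Otherwise the kernel consists of triples $(0,0,\chi)$ with $\chi$ vanishing on the first $j$ days. By dimension, all such vectors $\chi$ occur, and we take the indicator of day $t$.

Next we claim that $\gamma(s)=-G(s)/F(s)$ is not locally constant on $\{F\ne0\}$. Suppose it is. This set has finitely many components, and $G=-\gamma F$ on each of them for some constant $\gamma$. At a finite endpoint of a component, $F$ and $G$ both vanish. The zero of $G$ is simple, so the zero of $F$ is simple as well. Another component then begins at that point, and comparing derivatives shows that its constant is the same. It follows that $G+\gamma F=0$ on all of $\R$ for one constant $\gamma$.

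Consequently $f+\gamma\varphi$ and $\tf+\gamma\psi$ are polynomials. They must equal the piece $f_i$ of $f$ on $I_a$ and the piece $\tf_{i'}$ of $\tf$ on $I_b$. The coefficient of $s^3$ gives $a_0^3f_i'''=b_0^3\tf_{i'}'''$, contrary to \eqref{e:general}. This proves the claim.

For every $\gamma$, the parameter $\theta+\gamma\zeta$ solves the first $j$ equations. The derivatives in (iv) are affine in $\gamma$ and non-zero at $\gamma=0$, so they vanish for only finitely many $\gamma$. Choose $s$ with $F(s)\ne0$, $\gamma'(s)\ne0$ and $\gamma(s)$ outside this finite set. Set $\xi_t=s$ and replace $\theta$ by $\theta+\gamma(s)\zeta$. Now (i)--(iii) hold for $j+1$, (iv) holds for $j$, and
\[
\partial R_t/\partial\xi_t=G'(s)+\gamma(s)F'(s)=-\gamma'(s)F(s)\ne0.
\]
No earlier equation involves $\xi_t$, so all $j+1$ gradients in $\xi$ are independent. By the first observation, we can make $\theta$ general again while keeping these properties.

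It remains to obtain (iv) on day $t$. Move $\delta$ slightly, preserving the first $j$ equations, and restore $R_t=0$ by adjusting $\xi_t$, which does not change $\delta$. The point $(u_t,v_t)$ then takes infinitely many values on $\Gamma_t$. We choose one at which \eqref{e:tangent} fails for $l=m-1$, and this is (iv). The induction, and with it the proof of Theorem \ref{t:lower}, is complete. \qed

\end{document}
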